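# Weight decay symmetrizes the predictor in non-contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SimSiam and BYOL learn representations with an update that is not the gradient of their loss, and it is unclear what they optimize. Their standard analysis assumes that the linear predictor is symmetric. This symmetry has been observed to emerge during training, but has not been proved. We prove it for SimSiam with an unconstrained predictor, from every initialization, and for any trained nonlinear backbone whose output features are whitened. Under weight decay $\lambda$, the predictor approaches the square root of the second-moment matrix of the embeddings at the rate $e^{-\lambda t}$, with a constant that does not depend on the data. At the same rate, the dynamics become a gradient flow for an explicit objective with a nuclear-norm penalty. We deduce that training converges whenever the backbone parameters stay in a compact set, and that the stable equilibria are exactly the local minima of this objective. These two conclusions extend to BYOL when its target is updated fast enough. Counterexamples show that neither the whitening nor the condition on the target can be removed.

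## 1 Introduction

Non-contrastive methods such as BYOL (Grill et al., 2020) and SimSiam (Chen and He, 2021) learn by predicting the embedding of one view of a sample from the embedding of another. A collapsed encoder minimizes the prediction loss. What training finds instead depends on its dynamics, which are only partly understood.

Consider an encoder $z_u(x)=Wh_\theta(x)$ with parameters $u=(W,\theta)$, made of a backbone $h_\theta$ and a linear projection $W$. It is followed by a linear predictor $P$. Given two views $x,x'$ and target parameters $\bar u$, the regularized loss is

$$\mathcal L_{L2}(P,u;\bar u)=\tfrac12\,\mathbb E\|Pz_u(x)-z_{\bar u}(x')\|^2+\tfrac\lambda2\left(\|P\|^2+\|W\|^2\right)+R(\theta),\tag{1}$$

where $R$ is an optional regularizer. No gradient passes through the target:

$$\dot P=-\nabla_P\mathcal L_{L2},\qquad \dot u=-\nabla_u\mathcal L_{L2},\qquad \begin{cases}\bar u=u&\text{(SimSiam)},\\ \dot{\bar u}=\beta(u-\bar u)&\text{(BYOL)}.\end{cases}\tag{2}$$

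Tian, Chen and Ganguli (2021) analyzed (2) for a linear encoder under three assumptions: isotropic data and augmentations, a target proportional to the online weights, and a symmetric predictor. They saw in simulations that an unconstrained predictor becomes symmetric. Their analysis led to DirectPred, which sets $P=F^{1/2}$ by hand, where $F=\mathbb E[z_uz_u^\top]$. Two questions have remained open. Does a trained predictor reach this form from an arbitrary initialization? And is there an objective that (2) minimizes?

Our approach comes from the work of Kobayashi, Akram and von Oswald (2024) on attention layers. They use the fact that weight decay balances two multiplied matrices exponentially fast to show that, long before convergence, it acts as a nuclear-norm penalty on the product. Their conclusion concerns gradient flows, and (2) is not one. However, the balance $WW^\top\approx P^\top P$ still holds, and it can be substituted into the equation of the predictor. For SimSiam with whitened features this gives

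$$\dot P\approx N-PP^\top P-\lambda P,\qquad N\succeq0 .$$

We show that none of these three terms moves $P$ away from the positive semidefinite cone, and that the last one pulls it in. Once $P$ is symmetric and balanced, (2) turns out to be a gradient flow.

Our contributions are the following. The first two assume whitened backbone features.

- For SimSiam we prove $\|P-F^{1/2}\|\le c_0e^{-\lambda t}$ from every initialization. This settles the symmetry question for SimSiam in the model of Tian et al. It also covers anisotropic augmentations and trained nonlinear backbones.
- We identify a nuclear-norm regularized objective whose local minima are exactly the stable equilibria, and we prove convergence. These results include BYOL with its true moving-average target, above a rate that does not depend on $\lambda$.
- We show that symmetry can fail for every feature covariance that is not a multiple of the identity. We also show that our condition on $\beta$ has the right dependence on the backbone.

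## 2 Related Work

The closest work is that of Tian et al. (2021). They prove the balancing identity (6) below for linear encoders. They also show that fixed points of their isotropic model have a symmetric predictor. Assuming symmetry along the whole trajectory, together with a positivity condition, they prove that $P$ and $F$ asymptotically commute. From this they derive a scalar equation for each eigenvalue and a collapse threshold for the weight decay. Both reappear in our Lemma 3.2.

Later analyses mostly constrain the predictor. Wang et al. (2021) and Halvagal et al. (2023) set it to a power of $F$, and Bao (2023) assumes that it is symmetric. Tang et al. (2023) and Richemond et al. (2023) take it to be optimal at all times, and the former obtain a Lyapunov function in that limit. Trained predictors have been studied from structured initializations by Wen and Li (2022) and Littwin et al. (2024). De Melo Costa et al. (2026) give mode-by-mode criteria for escaping collapse.

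A second line of work asks what is being optimized. Grill et al. (2020) suggested that BYOL descends no loss, while Chen and He (2021) proposed to read SimSiam as an alternating minimization. Liu et al. (2022) relate both methods to feature decorrelation. Ponce et al. (2025) show that in general the updates are not the gradient of any smooth function. Our results are compatible with theirs: the vector field agrees with a gradient on an attracting set.

Finally, balancing is classical for gradient flow (Arora et al., 2018; Du et al., 2018). From Kobayashi et al. (2024) we take its use along the whole trajectory to expose a nuclear norm, and the use of the Powers–Størmer inequality to quantify this. Lipshutz and Lipshutz (2026) use a related two-phase argument for a Hebbian network, whose lateral matrix is symmetric by construction. In our setting symmetry is the property to be proved, and it does not follow from a conservation law.

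## 3 Theoretical results

### 3.1 Preliminaries

#### 3.1.1 Norms and square roots

For matrices, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms, and $|Y|=(Y^\top Y)^{1/2}$. For functions of a view, $\|\cdot\|$ is the $L^2$ norm. We use the inequalities of Powers and Størmer (1970) and of Araki and Yamagami (1981):

$$\|Y^{1/2}-Z^{1/2}\|^2\le\|Y-Z\|_*\quad(Y,Z\succeq0),\qquad \big\||Y|-|Z|\big\|\le\sqrt2\,\|Y-Z\|\quad(\text{all }Y,Z).\tag{3}$$

We write $P=P_s+A$ for the decomposition into symmetric and antisymmetric parts. The positive semidefinite matrix nearest to $P$ is the positive part $P_+$ of $P_s$. We set $Q=P-P_+$, so that $\|A\|\le\|Q\|$.

#### 3.1.2 Model

The views $x,x'$ are independent and identically distributed given a sample $\omega$. We take $W\in\mathbb R^{k\times d}$, $P\in\mathbb R^{k\times k}$ and $\lambda>0$. The parameter $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$, and $m=0$ describes a frozen backbone.

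We assume that $R$ is real-analytic, that $\theta\mapsto h_\theta$ is real-analytic and $\ell$-Lipschitz into $L^2$, and that the features are white:

$$\mathbb E[h_\theta(x)h_\theta(x)^\top]=I_d .\tag{4}$$

An example is any network with analytic activations, on a finite set of views, followed by a whitening layer (Huang et al., 2018). There $\Theta$ can be any bounded open set on whose closure the whitening is nonsingular. The embedding $Wh_\theta$ is not whitened and remains free to collapse.

Let $X_\theta=\mathbb E[h_\theta(x')h_\theta(x)^\top]$. This is the second moment of $\mathbb E[h_\theta\mid\omega]$, so $0\preceq X_\theta\preceq I$. We have $F=WW^\top$, and we put $N=WX_\theta W^\top\succeq0$.

With $\bar X=\mathbb E[h_{\bar\theta}(x')h_\theta(x)^\top]$ and $G=\bar W\bar X-PW$, the matrices evolve by

$$\dot P=GW^\top-\lambda P,\qquad \dot W=P^\top G-\lambda W.\tag{5}$$

The terms containing $G$ cancel in the derivative of the imbalance $\Delta=P^\top P-WW^\top$. Hence

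$$\Delta(t)=e^{-2\lambda t}\Delta(0).\tag{6}$$

We call the target *fast* in the case of SimSiam, and in the case of BYOL when

$$\beta>4(1+\ell^2).$$

We call a trajectory *regular* if it exists for all $t\ge0$ and $\theta,\bar\theta$ stay in a compact subset of $\Theta$. The matrices are always bounded (Lemma A.1). Every trajectory is regular if the backbone is frozen, or if $\Theta=\mathbb R^m$ and $R$ is a positive multiple of $\|\theta\|^2$.

#### 3.1.3 Considered losses

For the product $M=PW$, define the nuclear-norm regularized objective

$$\mathcal L_*(M,\theta)=\tfrac34\Big[\tfrac12\|M\|^2-\tfrac23\operatorname{Tr}\big(|M|^{3/2}X_\theta\big)+\lambda\|M\|_*\Big]+R(\theta).\tag{7}$$

Its smooth counterpart on the factors is

$$\mathcal E(P,W,\theta)=-\tfrac12\langle P,N\rangle+\tfrac14\|F\|^2+\tfrac18\|P^\top P\|^2+\tfrac\lambda4\|P\|^2+\tfrac\lambda2\|W\|^2+R(\theta).\tag{8}$$

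Let $\mathcal M$ be the set of states with $P=F^{1/2}$ and $\bar u=u$. On $\mathcal M$, write the thin SVD $W=USV^\top$, with positive singular values $s_1,\dots,s_r$ and right singular vectors $v_1,\dots,v_r$. Then $P=USU^\top$ and $M=US^2V^\top$, so

$$\mathcal E=\mathcal L_*=R(\theta)+\sum_{i=1}^r\varphi\big(s_i,v_i^\top X_\theta v_i\big),\qquad \varphi(s,\xi)=\tfrac38s^4-\tfrac12\xi s^3+\tfrac34\lambda s^2 .\tag{9}$$

### 3.2 Equivalence of solutions

Proofs are collected in Appendix A. We begin with the matrix inequality on which the paper rests. It says that the cubic term produced by balancing damps the asymmetry of the predictor.

**Proposition 3.1.** *For every square matrix $P$,*

$$\langle Q,PP^\top P\rangle\ge\|P^\top Q\|^2\qquad\text{and}\qquad\langle A,PP^\top P\rangle\ge\|PA\|^2 .$$

We next describe the equilibria, which are the same for SimSiam and for BYOL at any rate.

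**Lemma 3.2.** *Every equilibrium lies in $\mathcal M$. Each $v_i$ is an eigenvector of $X_\theta$ with eigenvalue $s_i+\lambda/s_i$. In particular $\lambda<s_i<1$, and the rank of $W$ is at most the number of eigenvalues of $X_\theta$ that are at least $2\sqrt\lambda$.*

The lemma does not say which equilibria are stable. We use stability in the sense of Lyapunov: trajectories that start close enough remain as close as we wish.

**Theorem 3.3.** *Let the target be fast. A state is a stable equilibrium of (2) if and only if (1) it lies in $\mathcal M$, and (2) $(PW,\theta)$ is a local minimum of $\mathcal L_*$.*

No nondegeneracy of the minimum is required, so the theorem covers overparametrized backbones.

### 3.3 Dynamics in the gradient flow limit

The next theorem shows that the objective $\mathcal L_*$ governs SimSiam well before an equilibrium is reached.

**Theorem 3.4.** *Along every SimSiam trajectory,*

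$$\|P(t)-F(t)^{1/2}\|\le c_0e^{-\lambda t},\qquad c_0=(1+\sqrt2)\Big(\|Q(0)\|^2+\tfrac1{4\lambda}\|\Delta(0)\|^2\Big)^{1/2}+\|\Delta(0)\|_*^{1/2}.\tag{10}$$

*Moreover, for a constant $C$ depending only on $\lambda$, $\ell$, $P(0)$ and $W(0)$,*

$$\|\dot P+2\nabla_P\mathcal E\|+\|\dot u+\nabla_u\mathcal E\|+\big|\mathcal E-\mathcal L_*(PW,\theta)\big|\le Ce^{-\lambda t}.\tag{11}$$

By (10), the trained predictor becomes symmetric, aligns with $F$, and approaches the DirectPred formula. The constant involves neither the data nor the backbone, and the proof of (10) does not use the rule by which $\theta$ is updated. The rate is optimal, as $W(0)=0$ shows.

By (11), SimSiam becomes the gradient flow of $\mathcal E$ with a doubled learning rate on the predictor. The set $\mathcal M$ is forward invariant for SimSiam, and on it

$$\tfrac d{dt}\mathcal L_*=-\tfrac12\|\dot P\|^2-\|\dot u\|^2 .\tag{12}$$

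**Theorem 3.5.** *Let the target be fast.*

1. *Every regular trajectory converges to an equilibrium. In particular $P-F^{1/2}\to0$.*
2. *Outside a Lebesgue-null set of initial states, the limit of a regular trajectory has the following form. Let $r$ be the rank of $W$, and let $\xi_1\ge\dots\ge\xi_d$ be the eigenvalues of $X_\theta$. Up to ordering, $v_1,\dots,v_r$ are eigenvectors for $\xi_1,\dots,\xi_r$, and*

$$s_i=\tfrac12\Big(\xi_i+\sqrt{\xi_i^2-4\lambda}\Big).$$

For BYOL, the initial state in part 2 includes $\bar u$.

By (9) and Lemma 3.2, the objective at an equilibrium equals $R(\theta)-\frac18\sum_is_i^2(s_i^2-2\lambda)$. For small $\lambda$ and the limits in part 2, this is close to $R(\theta)-\frac18\sum_{i\le r}\xi_i^4$. The backbone is thus rewarded for the fourth powers of the leading canonical correlations between the views.

The objective also certifies that a nonlinear encoder does not collapse. Take SimSiam with $R=0$. Let $V\in\mathbb R^{d\times k}$ have orthonormal columns, put $\xi=\frac1k\operatorname{Tr}(V^\top X_{\theta(0)}V)$, and initialize $P=\xi I$ and $W=\xi V^\top$. The objective starts at $-\frac k8\xi^2(\xi^2-6\lambda)$ and decreases by (12). At an equilibrium of rank $r$ it is at least $-r/8$. If the trajectory is regular, its limit therefore has rank

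$$r\ge k\,\xi^2(\xi^2-6\lambda).$$

### 3.4 Case study: linear encoder

With a frozen backbone, (5) holds with $G=\bar WX-PW$ for a fixed matrix $X$, which we take to be nonzero. This includes two standard models.

The first is the isotropic model of Tian et al. (2021), with augmentation variance $\sigma^2$ and relative predictor learning rate $\alpha_p$. Multiplying $W$ and $\bar W$ by $\sqrt{\alpha_p}$ and time by $1+\sigma^2$ reduces it to the case $X=I/(1+\sigma^2)$.

The second is an unconstrained encoder on finitely many views with probabilities $\mu(x)$. Take $h(x)=e_x/\sqrt{\mu(x)}$. Then $X$ is the normalized adjacency matrix of the augmentation graph (HaoChen et al., 2021).

**Corollary 3.6.** *Let the backbone be frozen. Consider SimSiam, or BYOL with $\beta>4\xi_1^2$. Every trajectory converges, and almost every limit has the form in Theorem 3.5(2). Each rank*

$$0\le r\le\min\big(k,\ \#\{i:\xi_i>2\sqrt\lambda\}\big)$$

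*is obtained from a nonempty open set of initializations.*

Weight decay therefore lowers the rank in two ways. It removes all directions whose correlation is below $2\sqrt\lambda$, and it makes the loss of a stronger direction locally irreversible. This is one possible mechanism for the partial collapse of SimSiam reported by Li et al. (2022).

### 3.5 Weight decay with a moving-average target

In BYOL the lag $u-\bar u$ makes the term that drives $P$ asymmetric, and $\mathcal M$ is no longer invariant. There is now a feedback loop: motion creates lag, lag creates asymmetry, and asymmetry perturbs the gradient flow.

Bounding this loop with the damping $-\lambda P$ alone would require $\beta$ of order $1/\lambda$. The second inequality of Proposition 3.1 removes that dependence.

Put $K^2=1+\ell^2$ and $\kappa=\frac1{4\lambda}\big(1+2K^2(1+1/\lambda)\big)$, and define

$$\mathcal H=\mathcal E+2K^2\|A\|^2+\kappa\|\Delta\|^2+\tfrac\beta4\|u-\bar u\|^2 .$$

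For SimSiam the last term is omitted. Let $f$ be the vector field of (2), and let $\mathcal D$ be the open set of states with $\|P\|_{op}<1$ and $\|W\|_{op}<1$.

**Proposition 3.7.** *If the target is fast, there is $c>0$ such that, on $\mathcal D$,*

$$\langle\nabla\mathcal H,f\rangle\le-c\big(\|f\|^2+\|\nabla\mathcal H\|^2\big).\tag{13}$$

Every regular trajectory eventually stays in $\mathcal D$, and $\mathcal H=\mathcal L_*$ on $\mathcal M$. Theorems 3.3 and 3.5 are derived from this inequality.

## 4 Counterexamples

We now test the two main hypotheses. The first example concerns whitening.

**Proposition 4.1.** *Let $k=d$, and let $\Sigma\succ0$ not be a multiple of the identity. For every small enough $\lambda$, there are Gaussian views with covariance $\Sigma$ such that (2), with $h(x)=x$, has an equilibrium whose predictor is not symmetric.*

The failure is gradual. Without (4), let $\Sigma_t$ be the second moment of the features at time $t$. The proof of Theorem 3.4 then gives, for SimSiam,

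$$\limsup_{t\to\infty}\|Q\|\le\frac1{2\sqrt\lambda}\limsup_{t\to\infty}\|W(\Sigma_t-I)W^\top\|.\tag{14}$$

The second example concerns the rate of the target.

**Proposition 4.2.** *There is an absolute constant $C$ with the following property. For every $\beta>0$ and $0<\lambda\le1/8$, some backbone satisfying the assumptions of Section 3.1.2, with $\ell^2\le C\beta$, has a regular BYOL trajectory whose features are periodic and nonconstant.*

For $\ell\ge1$, the threshold $4(1+\ell^2)$ is therefore optimal up to a constant factor.

## 5 Discussion

With whitened features, balancing does more than produce a nuclear norm. It forces the predictor to be symmetric, and symmetry gives the stop-gradient update a potential. The DirectPred formula, convergence and the stability of low-rank solutions all follow from this mechanism.

Our results concern gradient flow on the squared loss, with a linear predictor and equal decay rates on $P$ and $W$. They do not cover the cosine loss or multilayer predictors, and we ran no experiments. For BYOL we prove symmetrization without a rate, and only for targets that may be faster than those used in practice. Proposition 4.2 rules out a general convergence theorem for slow targets. For a frozen backbone with $\beta\le4\xi_1^2$, we leave the question open.

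## A Proofs of theoretical results

The proofs are ordered so that each uses only earlier ones.

### A.1 Proof of Proposition 3.1

Suppose $P=B+Y$ with $Y=A-B'$, where $B,B'$ are symmetric and $BB'=B'B=0$. Then $P^\top B=(B-A)B$ and $BY^\top=-BA$. Therefore

$$\begin{aligned}
\langle Y,PP^\top P\rangle-\|P^\top Y\|^2&=\langle P^\top Y,P^\top B\rangle=\operatorname{Tr}\big(BY^\top P(B-A)\big)\\
&=-\operatorname{Tr}\big(BA\,(B^2-BA+AB-A^2+B'A)\big).
\end{aligned}$$

The traces of $AB^3$ and $BA^3$ vanish, since each is a product of a symmetric and an antisymmetric matrix. The matrix $AB-BA$ is symmetric, with squared norm $2\operatorname{Tr}(ABAB)-2\operatorname{Tr}(A^2B^2)$. Hence

$$\langle Y,PP^\top P\rangle=\|P^\top Y\|^2+\tfrac12\|AB-BA\|^2+\operatorname{Tr}(B\,AB'A^\top).$$

Take $B,B'$ to be the positive and negative parts of $P_s$. Then $Y=Q$ and the last trace is nonnegative, which gives the first inequality.

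Now take $B=P_s$ and $B'=0$. This gives $\langle A,PP^\top P\rangle\ge\|P^\top A\|^2$. Replacing $P$ by $P^\top$ leaves the left side unchanged and turns the right side into $\|PA\|^2$. ∎

### A.2 Boundedness of the matrices

**Lemma A.1.** *For SimSiam, and for BYOL at any rate, $P,W,\bar W$ are bounded in terms of their initial values. If the trajectory exists for all $t\ge0$, then $\limsup\|P\|_{op}=\limsup\|W\|_{op}<1$.*

*Proof.* Let $s=\|W\|_{op}$ and $\bar s=\|\bar W\|_{op}$. Let $q$ be a top unit eigenvector of $F$, and put $p=\|Pq\|$. Then $|p^2-s^2|\le\|\Delta\|_{op}$. By (4) and Cauchy–Schwarz, $\|\bar X\|_{op}\le1$. So (5) gives

$$\tfrac12q^\top\dot Fq=(Pq)^\top\bar W\bar XW^\top q-p^2s^2-\lambda s^2\le p\,\bar s\,s-p^2s^2-\lambda s^2.\tag{15}$$

The matrix $\bar W(t)$ is a convex combination of $\bar W(0)$ and the values of $W$ up to time $t$.

Fix $b>\max\{s(0),\bar s(0),(1+\|\Delta(0)\|_{op})^{1/2}\}$. At a first time when $s=b$, we would have $q^\top\dot Fq\ge0$. But then $\bar s\le b$ and $p\ge1$, so the right side of (15) is negative. Hence $s,\bar s\le b$ at all times. Also $\big|\|P\|_{op}^2-s^2\big|\le\|\Delta\|_{op}$, which bounds $P$ and shows that the two limits superior agree.

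Suppose $s_\infty=\limsup s\ge1$. We have $\limsup\bar s\le s_\infty$, $\Delta\to0$, and $s_\infty^3-s_\infty^4-\lambda s_\infty^2\le-\lambda$. So there is $\varepsilon>0$ such that, at all late times with $s\ge s_\infty-\varepsilon$, the right side of (15) is at most $-\lambda/2$. The function $s^2$ is locally Lipschitz, with derivative $q^\top\dot Fq$ almost everywhere. Thus eventually $s\le s_\infty-\varepsilon$, a contradiction. ∎

By the lemma and the Lipschitz assumption, the gradient in $\theta$ of the first term of (1) is bounded along a trajectory. If $\Theta=\mathbb R^m$ and $R$ is a positive multiple of $\|\theta\|^2$, it follows that $\theta$ and $\bar\theta$ are bounded. This proves the claim about regularity in Section 3.1.2.

### A.3 Proof of Theorem 3.4

#### A.3.1 Exponential decay of the distance to the cone

For SimSiam, (5) reads

$$\dot P=N-PP^\top P+P(P^\top P-F)-\lambda P .$$

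The squared distance $\|Q\|^2$ to a closed convex set is continuously differentiable, with gradient $2Q$. The symmetric part of $Q$ is negative semidefinite, so $\langle Q,N\rangle\le0$. Also $\langle Q,P\rangle=\|Q\|^2$. Proposition 3.1 gives

$$\begin{aligned}
\tfrac d{dt}\|Q\|^2&\le-2\lambda\|Q\|^2-2\|P^\top Q\|^2+2\|P^\top Q\|\,\|P^\top P-F\|\\
&\le-2\lambda\|Q\|^2+\tfrac12\|P^\top P-F\|^2 .
\end{aligned}\tag{16}$$

Under (4), $P^\top P-F=\Delta$. By (6), the quantity $\Gamma=\|Q\|^2+\frac1{4\lambda}\|\Delta\|^2$ therefore satisfies $\dot\Gamma\le-2\lambda\Gamma$. Since $|P_+|=P_+$, the inequalities (3) give

$$\|P-F^{1/2}\|\le\|P-P_+\|+\big\||P_+|-|P|\big\|+\big\||P|-F^{1/2}\big\|\le(1+\sqrt2)\|Q\|+\|\Delta\|_*^{1/2}.$$

This proves (10). Since $c_0=0$ on $\mathcal M$, that set is forward invariant.

Without (4), equations (5) and (6) hold with $G=WX_\theta-PW\Sigma_t$. Inequality (16) also holds, with $P^\top P-F=\Delta+W(I-\Sigma_t)W^\top$. This proves (14).

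#### A.3.2 Distance to a gradient flow

We do this computation for BYOL as well, for later use. Let $(Tg)(x)=\mathbb E[g(x')\mid x]$. The operator $T$ is a self-adjoint contraction of $L^2$ that commutes with constant matrices. Write $z=z_u$, let $J$ be the derivative of $u\mapsto z_u$, and set $e=T(z_{\bar u}-z)$.

Differentiating (1) gives

$$\dot P=N+\mathbb E[ez^\top]-PF-\lambda P,\qquad \dot u=J^*\big(P^\top Tz+P^\top e-P^\top Pz\big)-(\lambda W,\nabla R).$$

Since $\langle P,N\rangle=\langle z,P_sTz\rangle$ and $F=\mathbb E[zz^\top]$, differentiating (8) gives

$$2\nabla_P\mathcal E=-N+PP^\top P+\lambda P,\qquad\nabla_u\mathcal E=J^*(Fz-P_sTz)+(\lambda W,\nabla R).$$

Adding these,

$$\epsilon_P:=\dot P+2\nabla_P\mathcal E=P\Delta+\mathbb E[ez^\top],\qquad \epsilon_u:=\dot u+\nabla_u\mathcal E=J^*\big(P^\top e-\Delta z-ATz\big).\tag{17}$$

By (4), $\|Yz\|=\|YW\|$ for every matrix $Y$, and $\|J\|_{op}^2\le1+\ell^2\|W\|_{op}^2$.

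For SimSiam $e=0$, and $\|A\|$ and $\|\Delta\|$ are $O(e^{-\lambda t})$. With Lemma A.1, this bounds the first two terms of (11). On $\mathcal M$ both errors vanish, which gives (12).

For the third term, (9) gives $\mathcal E(F^{1/2},W,\theta)=\mathcal L_*(F^{1/2}W,\theta)$. On bounded sets, uniformly in $\theta$, $\mathcal E$ is Lipschitz in $P$ and $\mathcal L_*$ is Lipschitz in $M$. The latter uses (3) and the fact that a Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in Frobenius norm. The bound now follows from (10). ∎

### A.4 Proof of Lemma 3.2

At an equilibrium $\bar u=u$, so it is a constant SimSiam trajectory. By (10), it lies in $\mathcal M$. The equation $\dot W=0$ becomes

$$US^2V^\top X_\theta-US^3V^\top-\lambda USV^\top=0,$$

that is, $X_\theta v_i=(s_i+\lambda/s_i)v_i$. The remaining claims follow from $2\sqrt\lambda\le s_i+\lambda/s_i\le1$. ∎

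### A.5 Proof of Proposition 3.7

Write $\zeta=u-\bar u$, $a=\|AW\|$ and $\delta=\|\Delta\|$. On $\mathcal D$ we have $\|J\|_{op}\le K$. From $z_{\bar u}-z=(\bar W-W)h_{\bar\theta}+W(h_{\bar\theta}-h_\theta)$ we get $\|e\|\le K\|\zeta\|$. For any matrix $Y$,

$$\langle Y,\mathbb E[ez^\top]\rangle=\langle e,Yz\rangle\le\|e\|\,\|YW\|.$$

So (17) gives

$$\|\epsilon_P\|\le\delta+\|e\|,\qquad\|\epsilon_u\|\le K(a+\delta+\|e\|).\tag{18}$$

*The potential.* Using (17), (18) and $K\ge1$,

$$\begin{aligned}
\dot{\mathcal E}&=\tfrac12\langle\epsilon_P-\dot P,\dot P\rangle+\langle\epsilon_u-\dot u,\dot u\rangle\\
&\le-\tfrac14\|\dot P\|^2-\tfrac12\|\dot u\|^2+\tfrac14\|\epsilon_P\|^2+\tfrac12\|\epsilon_u\|^2\\
&\le-\tfrac14\|\dot P\|^2-\tfrac12\|\dot u\|^2+2K^2\big(a^2+\delta^2+\|e\|^2\big).
\end{aligned}$$

*The asymmetry.* Since $AA^\top=A^\top A$, we have $\|PA\|^2=a^2+\langle A,A\Delta\rangle$. Proposition 3.1 then gives

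$$\langle A,PF\rangle\ge\|PA\|^2-\langle A,P\Delta\rangle=a^2-\langle A,P_s\Delta\rangle\ge a^2-\|A\|\delta .$$

As $\langle A,N\rangle=0$,

$$\tfrac d{dt}\|A\|^2\le2a\|e\|-2a^2+2\|A\|\delta-2\lambda\|A\|^2\le-a^2+\|e\|^2-\lambda\|A\|^2+\delta^2/\lambda .$$

*The imbalance and the lag.* We have $\frac d{dt}\delta^2=-4\lambda\delta^2$. For BYOL,

$$\tfrac d{dt}\|\zeta\|^2=2\langle\zeta,\dot u\rangle-2\beta\|\zeta\|^2\le\|\dot u\|^2/\beta-\beta\|\zeta\|^2 .$$

Add these estimates with the weights in $\mathcal H$. The terms in $a^2$ cancel, and we obtain

$$\dot{\mathcal H}\le-\tfrac14\|\dot P\|^2-\tfrac14\|\dot u\|^2-2K^2\lambda\|A\|^2-\delta^2-\Big(\tfrac{\beta^2}4-4K^4\Big)\|\zeta\|^2 .$$

The last bracket is positive when $\beta>4K^2$. For SimSiam, $e=0$ and $\zeta=0$, and that term is absent.

By (17) and (18), both $\|f\|$ and $\|\nabla\mathcal H\|$ are bounded on $\mathcal D$ by a constant times $\|\dot P\|+\|\dot u\|+\|A\|+\delta+\|\zeta\|$. This proves (13). ∎

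### A.6 Proof of Theorem 3.5

#### A.6.1 A length bound

Write $y$ for the state. Fix $y_*\in\mathcal D$ and put $g=\mathcal H-\mathcal H(y_*)$. Since $g$ is analytic, the gradient inequality of Łojasiewicz (1963) gives a closed ball $\mathcal B\subset\mathcal D$ around $y_*$, and constants $C$ and $\gamma\in(0,1)$, such that

$$|g|^{1-\gamma}\le C\|\nabla\mathcal H\|\quad\text{on }\mathcal B.\tag{19}$$

Along a nonconstant trajectory in $\mathcal B$, $g$ is strictly decreasing by (13), so it vanishes at most once. At all other times, (13) and (19) give

$$-\tfrac d{dt}\big(\operatorname{sgn}(g)|g|^\gamma\big)\ge2c\gamma|g|^{\gamma-1}\|\nabla\mathcal H\|\,\|f\|\ge\tfrac{2c\gamma}C\|f\| .$$

Hence every piece of trajectory contained in $\mathcal B$ satisfies

$$\int_{t_1}^{t_2}\|\dot y\|\,dt\le C'\big(|g(y(t_1))|^\gamma+|g(y(t_2))|^\gamma\big).\tag{20}$$

#### A.6.2 Convergence

By Lemma A.1, a regular trajectory eventually stays in a compact subset of $\mathcal D$. Let $y_*$ be an accumulation point. Then $g(y(t))$ eventually decreases to $0$.

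Choose a late time $t_1$ at which both $\|y(t_1)-y_*\|$ and $2C'g(y(t_1))^\gamma$ are less than half the radius of $\mathcal B$. By (20), the trajectory never leaves $\mathcal B$ afterwards, and it has finite length. It therefore converges, and its limit is an equilibrium. With Lemma 3.2, this proves part 1.

#### A.6.3 Generic limits

Let $y_*$ be an equilibrium. It lies in $\mathcal D$ by Lemma 3.2, and $\nabla\mathcal H(y_*)=0$ by (13). Let $H$ be the Hessian of $\mathcal H$ and $D$ the Jacobian of $f$ at $y_*$. Expanding (13) to second order gives

$$\langle Hw,Dw\rangle\le-c\|Hw\|^2\quad\text{for all }w.$$

Suppose $H$ has a negative eigenvalue, and let $\sigma$ be the smallest modulus of its nonzero eigenvalues. Along $\dot w=Dw$, the form $\pi=\langle w,Hw\rangle$ satisfies $\dot\pi\le-2c\sigma|\pi|$. Starting from $\pi<0$, it grows exponentially in modulus. So $D$ has an eigenvalue with positive real part.

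We now use Theorem 2 of Lee et al. (2019). For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map, after multiplying $f$ by a smooth positive function to make the flow complete. Outside a null set of initial states, the limit therefore has $H\succeq0$.

At such a limit, (9) has nonnegative second derivative along every smooth curve in $\mathcal M$. We use two kinds of curve.

- Varying $s_i$ gives $\partial_s^2\varphi=\frac32(s_i^2-\lambda)\ge0$. So $s_i$ is the larger root of $s+\lambda/s=v_i^\top X_\theta v_i$.
- Let $v'$ be a unit eigenvector of $X_\theta$ orthogonal to all the $v_j$, with eigenvalue $\xi'$. Replacing $v_i$ by $v_i\cos\tau+v'\sin\tau$ gives the second derivative $s_i^3(v_i^\top X_\theta v_i-\xi')\ge0$.

So the $v_i$ carry the $r$ largest eigenvalues. This proves part 2. ∎

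### A.7 Proof of Theorem 3.3

The argument adapts that of Absil and Kurdyka (2006) for gradient systems. The map $W\mapsto(WW^\top)^{1/2}W$ squares the singular values and keeps the singular vectors. It is a continuous proper bijection. Hence $y\mapsto(PW,\theta)$ is a homeomorphism from $\mathcal M$ onto $\mathbb R^{k\times d}\times\Theta$, and it carries $\mathcal H$ to $\mathcal L_*$.

($\Rightarrow$) Let $y_*$ be a stable equilibrium. It lies in $\mathcal M\cap\mathcal D$ by Lemma 3.2. A trajectory starting at a point $y_0$ close enough to $y_*$ stays in $\mathcal B$. By Theorem 3.5, it converges to an equilibrium $y_\infty\in\mathcal B$.

There $\nabla\mathcal H=0$ by (13), so $g(y_\infty)=0$ by (19). Since $g$ is nonincreasing, $g(y_0)\ge0$. Thus $y_*$ is a local minimum of $\mathcal H$. Restricting to $\mathcal M$ gives a local minimum of $\mathcal L_*$.

($\Leftarrow$) Let $y_*\in\mathcal M$ correspond to a local minimum of $\mathcal L_*$. Consider SimSiam first. By the invariance of $\mathcal M$ and (12), $y_*$ is an equilibrium, so it lies in $\mathcal D$.

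Take any ball $\mathcal B'\subset\mathcal B$ around $y_*$ that is small enough for $\mathcal L_*(F^{1/2}W,\theta)\ge\mathcal H(y_*)$ to hold on it. As long as the trajectory from $y_0$ stays in $\mathcal B'$, (10) gives

$$g(y_0)\ge g(y(t))\ge\mathcal E(y(t))-\mathcal H(y_*)\ge-C''\|P(t)-F(t)^{1/2}\|\ge-C''c_0(y_0).$$

Both ends tend to $0$ as $y_0\to y_*$. By (20), a trajectory starting close enough to $y_*$ is too short to leave $\mathcal B'$. So $y_*$ is stable for SimSiam.

By the proof of ($\Rightarrow$), $y_*$ is then a local minimum of the SimSiam version of $\mathcal H$. The BYOL version adds a nonnegative term that vanishes at $y_*$, so $y_*$ is a local minimum of it too. For BYOL we thus have $g(y_0)\ge g(y(t))\ge0$ while the trajectory remains near $y_*$. Stability follows again from (20). ∎

### A.8 Proof of Corollary 3.6

Divide $P,W,\bar W,X$ by $\xi_1$ and multiply time by $\xi_1^2$. The equations keep their form, with parameters $\lambda/\xi_1^2$ and $\beta/\xi_1^2$. Any $0\preceq X\preceq I$ is realized by Gaussian views $\omega+n$ and $\omega+n'$, where $\omega$ has covariance $X$ and the independent noises have covariance $I-X$. So Theorems 3.3 and 3.5, with $\ell=0$, apply whenever $\beta>4\xi_1^2$. This proves the first two claims.

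Let $\sigma_i(M)$ be the singular values of $M$ in decreasing order. Von Neumann's trace inequality gives

$$\mathcal L_*(M)\ge\sum_{i\le\min(k,d)}\varphi\big(\sqrt{\sigma_i(M)},\xi_i\big),$$

with equality at the rank-$r$ point described in Theorem 3.5(2).

We have $\partial_s\varphi=\frac32s(s^2-\xi s+\lambda)$. So $\varphi(\cdot,\xi)$ always has a local minimum at $0$, and it has another at the larger root when $\xi>2\sqrt\lambda$. By continuity of singular values, the rank-$r$ point is a local minimum of $\mathcal L_*$. It is stable by Theorem 3.3.

Nearby trajectories converge to nearby equilibria. These also have rank $r$, because nonzero singular values of $W$ exceed $\lambda$ at every equilibrium. ∎

### A.9 Proof of Proposition 4.1

Here (5) holds with $G=WX-PW\Sigma$ when $\bar W=W$. Choose $Z\succ0$ that does not commute with $\Sigma$, and set

$$Y=Z^2\Sigma+\lambda I,\qquad X=Z^{-1}(ZY^\top YZ)^{1/2}Z^{-1},\qquad O=ZXY^{-1}.$$

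The matrix $Y$ has positive eigenvalues, so it is invertible and $X\succ0$. Since $XZ^2X=Y^\top Y$, the matrix $O$ is orthogonal. For $W=\bar W=Z$ and $P=OZ$, we get $G=O(Y-Z^2\Sigma)=\lambda O$. Hence $\dot P=\dot W=0$.

Suppose $P$ were symmetric. Then $Z=|P|$, and $O$ is a symmetric involution commuting with $Z$. So $X=Z^{-1}OY=P\Sigma+\lambda P^{-1}$. The symmetry of $X$ then forces $P$, and hence $Z$, to commute with $\Sigma$. This is a contradiction.

Finally take $Z=\sqrt\lambda Z_1$ with $Z_1$ fixed. Then $X$ is $\sqrt\lambda$ times a fixed matrix, so $X\preceq\Sigma$ for small $\lambda$. The pair $(X,\Sigma)$ is realized by a Gaussian sample with covariance $X$ and independent Gaussian noises with covariance $\Sigma-X$. ∎

### A.10 Proof of Proposition 4.2

Take $k=d=1$, $R=0$ and $x=x'\sim\mathcal N(0,I_2)$. Identify $\mathbb R^2$ with $\mathbb C$. Let $s\ge2^{-3/2}$ be the larger root of $s^2-s/\sqrt2+\lambda=0$, and put

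$$\rho^2=\frac{s^3}{\sqrt2\,\beta}\ge\frac1{32\beta}.$$

On $\Theta=\{\rho/2<|\theta|<2\rho\}$, define

$$h_\theta(x)=\langle e^{i\psi(\theta)},x\rangle_{\mathbb R^2},\qquad\psi(\theta)=\arg\theta+2\pi\big(1-|\theta|^2/\rho^2\big)^2\pmod{2\pi}.$$

This backbone is analytic and satisfies (4). It is a fixed Lipschitz function of $\theta/\rho$, so $\ell^2\le C\beta$ for an absolute constant $C$.

With $\chi=\psi(\bar\theta)-\psi(\theta)$, we have $\bar X=\cos\chi$ and

$$\dot\theta=PW\bar W\sin\chi\;\nabla\psi(\theta).$$

Consider the curve

$$P=W=\bar W=s,\qquad\theta=\rho e^{i\beta t},\qquad\bar\theta=\theta/(1+i).$$

It satisfies $\dot{\bar\theta}=\beta(\theta-\bar\theta)$. Since $|\bar\theta|^2=\rho^2/2$, we get $\chi=-\pi/4+\pi/2=\pi/4$. The choice of $s$ gives $\dot P=\dot W=s^2/\sqrt2-s^3-\lambda s=0$.

On the circle $|\theta|=\rho$ we have $\nabla\psi=i\theta/\rho^2$. The choice of $\rho$ then gives $\dot\theta=i\beta\theta$, as required. The curve is therefore a regular trajectory, and its feature direction $e^{i\beta t}$ rotates forever. ∎
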